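# A short proof of finite convergence for the ℓ₁ Chebyshev center algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Casini, Garulli and Vicino compute an ℓ₁ Chebyshev center of a finite set by exact minimization over successive hyperboxes, and show that finitely many steps suffice. In this paper their theorem is obtained from one chain of inequalities, written at the best iterate. No auxiliary lemma, strict descent or comparison between explored regions is needed. The proof covers every feasible starting point, every choice among optimal steps, and any closed convex constraint on the center.

*Key words:* Uncertainty model, ℓ₁ norm, Chebyshev center, finite convergence, convexity.

## 1 Introduction

Robust control design in the ℓ₁ setting requires a nominal model and a bound on its distance from the plant (see e.g. [5]). When the plant is described by finitely many impulse responses, the best nominal model is the center of a smallest ℓ₁ ball containing them, among the balls centered in the chosen model class. Such points are known in set-membership estimation as conditional Chebyshev centers [6].

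Casini, Garulli and Vicino [2,3] compute these centers by repeatedly minimizing the radius over a hyperbox around the current candidate. Their main result [3, Theorem 1] states that a center is reached in finitely many steps. Its proof takes a stopping test from a lemma on the linear program solved at each step, and supposes that the test is never passed. The radii then decrease strictly, so each hyperbox must reach outside all the previous ones. This is impossible, since there are finitely many hyperboxes.

Cell-by-cell descent is a familiar technique in piecewise linear optimization (see e.g. [10]). Černý, Hladík and Rada [4] prove termination of a walk on a hyperplane arrangement in a similar way, using strict descent to exclude a second visit to a cell. The method of Goodwin, Lewis, López-Acedo and Nicolae [7] excludes repetitions by keeping a list of processed cells. Regions of prescribed size are used in the Boxstep method [9] and in the ball-proximal method [1,8].

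The purpose of this paper is to simplify the proof in [3], by examining only the iterate with the smallest radius. That proof is already short, and two of its ingredients are kept: the finiteness of the family of hyperboxes and the convexity of the radius. Choosing an extremal element is also a standard device. The contribution is to show that, with this choice, the two ingredients give both the center and the radius at once, and the rest of the argument can be removed.

Section 2 defines the iteration, and Section 3 contains the theorem and its complete proof. Section 4, on which that proof does not depend, treats the linear programs, a bound on the number of steps and the second algorithm of [3]. An example and concluding remarks follow in Sections 5 and 6.

## 2 Problem formulation

Let $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^m$, with $n\ge1$, and let $\mathcal C\subseteq\mathbb R^m$ be nonempty, closed and convex. The smallest ℓ₁ ball centered at $c$ and containing $\mathcal X$ has radius

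$$f(c)=\max_{x\in\mathcal X}\|x-c\|_1. \tag{1}$$

By the triangle inequality, $f$ is convex. A minimizer of $f$ on $\mathcal C$ is called a *Chebyshev center* of $\mathcal X$ with respect to $\mathcal C$, and the minimum value is the *Chebyshev radius*.

Theorem 1 of [3] concerns $\mathcal C=\mathbb R^m$. In the application to uncertainty models, $x_j$ lists the first $m-1$ samples of an impulse response, followed by the ℓ₁ norm of its tail, and $\mathcal C$ is the linear subspace representing the nominal models.

Write $x_{j,i}$ for the $i$-th entry of $x_j$. For $c\in\mathbb R^m$, let

$$a_i(c)=\max\{x_{j,i}:\ x_{j,i}<c_i\},\qquad b_i(c)=\min\{x_{j,i}:\ x_{j,i}>c_i\}, \tag{2}$$

where $j$ ranges over $1,\dots,n$, $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The hyperbox around $c$ is

$$\mathcal B(c)=\{y\in\mathbb R^m:\ a_i(c)\le y_i\le b_i(c),\ \ i=1,\dots,m\}. \tag{3}$$

This is the set denoted by $\widehat{\mathcal D}=c+\mathcal D$ in [3].

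**Definition 1** *An* optimal Chebyshev step *at $c\in\mathcal C$ is any vector $d$ such that $c+d$ minimizes $f$ on $\mathcal B(c)\cap\mathcal C$.*

Such a step exists, because $\mathcal B(c)\cap\mathcal C$ is closed and contains $c$, and $f$ is continuous with bounded sublevel sets.

Given $c^{(0)}\in\mathcal C$, the iteration under study is

$$c^{(k+1)}=c^{(k)}+d^{(k)},\qquad k=0,1,\dots, \tag{4}$$

where $d^{(k)}$ is an arbitrary optimal Chebyshev step at $c^{(k)}$. The radius computed at step $k$ is

$$\tilde\gamma^{(k)}=\min_{y\in\mathcal B(c^{(k)})\cap\,\mathcal C}f(y)=f(c^{(k+1)}). \tag{5}$$

## 3 Convergence to the ℓ₁ Chebyshev center

The following statement includes [3, Theorem 1] and its conditional version.

**Theorem 1** *Let $\mathcal X\subset\mathbb R^m$ be finite and nonempty, let $\mathcal C$ be closed and convex, and let $c^{(0)}\in\mathcal C$. For every choice of optimal steps in (4), some iterate $c^{(K)}$ is a Chebyshev center of $\mathcal X$ with respect to $\mathcal C$, and $\tilde\gamma^{(K)}$ is the Chebyshev radius.*

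**Proof.** Each endpoint in (2) is a data entry $x_{j,i}$ or $\pm\infty$. Hence there are finitely many hyperboxes, and the numbers (5) take finitely many values. Let $f(c^{(K)})$, with $K\ge1$, be the least of them, and write $c=c^{(K)}$.

Take any $y\in\mathcal C$. Since $a_i(c)<c_i<b_i(c)$ for all $i$, the point $(1-\varepsilon)c+\varepsilon y$ lies in $\mathcal B(c)\cap\mathcal C$ for a small enough $\varepsilon\in(0,1)$. The choice of $K$, definition (5) and convexity give, in this order,

$$f(c)\ \le\ \tilde\gamma^{(K)}\ \le\ f\big((1-\varepsilon)c+\varepsilon y\big)\ \le\ (1-\varepsilon)f(c)+\varepsilon f(y). \tag{6}$$

The outer terms yield $f(c)\le f(y)$, so $c$ is a center. Taking $y=c$ yields $\tilde\gamma^{(K)}=f(c)$. □

**Remark 1** *The validity of the stopping test is a by-product. Algorithm 1 of [3] halts at the first $k$ for which $\tilde\gamma^{(k)}=f(c^{(k)})$, hence no later than $K$. At that index (6) holds with $k$ in place of $K$, so the output is a center and the Chebyshev radius. If the iteration is continued, all later iterates are centers too, because $c^{(k)}\in\mathcal B(c^{(k)})\cap\mathcal C$ implies $f(c^{(k+1)})\le f(c^{(k)})$ for every $k$.*

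**Remark 2** *The finiteness of the family of hyperboxes can be replaced by symmetry and compactness. The relation $y\in\mathcal B(c)$ says that no $x_{j,i}$ lies strictly between $c_i$ and $y_i$, so it is symmetric in $c$ and $y$. Since $f(c^{(k)})$ is nonincreasing, the iterates are bounded and have a cluster point $z\in\mathcal C$, with $f(z)\le f(c^{(l)})$ for all $l$. The neighborhood $\mathcal B(z)$ contains some $c^{(k)}$. By symmetry $z\in\mathcal B(c^{(k)})$, whence*

$$f(c^{(k+1)})\le f(z)\le f(c^{(k+2)})=\tilde\gamma^{(k+1)}.$$

*This is the first inequality of (6) for $K=k+1$, and the other two hold as before. This variant is less elementary, but it remains valid when $\mathcal B(c)$ is replaced by the closed ball of a fixed positive radius around $c$, in any norm. For Euclidean balls, a quantitative result is given in [8, Theorem 8.1].*

## 4 Computational issues

For completeness, let us recall why a step is computed by the linear programs of [3]. Put $t_j=x_j-c$. If $c+d\in\mathcal B(c)$ and $t_{j,i}\ne0$, then $t_{j,i}-d_i$ is zero or has the sign of $t_{j,i}$, so that $|t_{j,i}-d_i|=|t_{j,i}|-\operatorname{sgn}(t_{j,i})\,d_i$. Consider the problem, in the variables $\gamma,d,q$,

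$$\begin{cases}\min\gamma\\ \text{s.t.:}\\ \displaystyle\|t_j\|_1-\sum_{i:\,t_{j,i}\ne0}\operatorname{sgn}(t_{j,i})\,d_i+\sum_{i:\,t_{j,i}=0}q_i\le\gamma,\quad j=1,\dots,n\\ -q_i\le d_i\le q_i,\quad i=1,\dots,m\\ c+d\in\mathcal B(c)\cap\mathcal C.\end{cases} \tag{7}$$

For a fixed feasible $d$, the least $\gamma$ is attained at $q_i=|d_i|$ and equals $f(c+d)$. The optimal vectors $d$ are therefore exactly the optimal Chebyshev steps. When $\mathcal C$ is $\mathbb R^m$ or a subspace, (7) is program (15) or (20) of [3], respectively.

Bounds on the number of steps are listed in [3] as a topic for further work. Counting the values in the proof of Theorem 1 by cells, as is done for the walk in [4], gives a crude one.

**Proposition 1** *In Theorem 1 one can take $K\le(n+1)^m$.*

**Proof.** The numbers $x_{1,i},\dots,x_{n,i}$ divide the $i$-th axis into at most $n+1$ closed intervals. Products of these intervals form at most $N=(n+1)^m$ cells, and each hyperbox is a union of cells. Thus each $\tilde\gamma^{(k)}$ is the minimum of $f$ on the intersection of $\mathcal C$ with one cell, and at most $N$ values occur.

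The sequence $\tilde\gamma^{(0)},\dots,\tilde\gamma^{(N)}$ is nonincreasing, so two consecutive terms coincide. Hence $f(c^{(K)})=\tilde\gamma^{(K-1)}=\tilde\gamma^{(K)}$ for some $1\le K\le N$, and Remark 1 applies. □

Algorithm 2 of [3] reduces the size of (7) by working with a growing subset of the data. For a nonempty $\mathcal W\subseteq\mathcal X$, let $f_{\mathcal W}$ be the function (1) with $\mathcal W$ in place of $\mathcal X$. Starting from $c^{(0)}\in\mathcal C$ and a nonempty $\mathcal W^{(-1)}\subseteq\mathcal X$, iteration $k$ proceeds as follows.

1. Form $\mathcal W^{(k)}$ by adding to $\mathcal W^{(k-1)}$ the points of $\mathcal X$ farthest from $c^{(k)}$.
2. Compute $c^{(k+1)}$ and $\tilde\gamma^{(k)}$ from (1)–(5), with $\mathcal W^{(k)}$ in place of $\mathcal X$.
3. If $\mathcal W^{(k)}=\mathcal W^{(k-1)}$ and $\tilde\gamma^{(k)}=f_{\mathcal W^{(k)}}(c^{(k)})$, return $c^{(k)}$ and $\tilde\gamma^{(k)}$.

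In [3] the procedure starts from two data points and their midpoint, with $\mathcal C=\mathbb R^m$. Its convergence [3, Theorem 2] follows from Theorem 1 by the reduction used there.

**Corollary 1** *Under the assumptions of Theorem 1, this procedure stops after finitely many iterations. It returns a Chebyshev center of $\mathcal X$ with respect to $\mathcal C$, and the Chebyshev radius.*

**Proof.** Let the procedure run with step 3 disabled. The sets $\mathcal W^{(k)}$ are nested subsets of $\mathcal X$, so they are constant from some index $k_0$ on. Theorem 1, applied to the final set with starting point $c^{(k_0+1)}$, gives an iteration at which the test of step 3 is passed.

At the first such iteration $k$, write $c=c^{(k)}$ and $\mathcal W=\mathcal W^{(k)}$. The chain (6), written for $f_{\mathcal W}$ at index $k$, shows that $c$ minimizes $f_{\mathcal W}$ on $\mathcal C$. Since $\mathcal W$ contains the points of $\mathcal X$ farthest from $c$, every $y\in\mathcal C$ satisfies

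$$f(c)=f_{\mathcal W}(c)\le f_{\mathcal W}(y)\le f(y).$$

Finally, $\tilde\gamma^{(k)}=f_{\mathcal W}(c)=f(c)$. □

## 5 Illustrative example

Let $\mathcal X=\{(1,1),(-1,-1)\}$ and $\mathcal C=\mathbb R^2$. The Chebyshev radius is $2$, and the centers form the segment $\mathcal S=\{(t,-t):|t|\le1\}$.

From $c^{(0)}=(3,3)$ one has $\mathcal B(c^{(0)})=[1,\infty)^2$, which gives $c^{(1)}=(1,1)$ and $\tilde\gamma^{(0)}=4$. The next hyperbox is $[-1,\infty)^2$. It contains $\mathcal S$, so $\tilde\gamma^{(1)}=2$ and $c^{(2)}$ can be any point of $\mathcal S$. The strict inequalities in (2) are essential here: with weak ones, the hyperbox around $c^{(1)}$ would be a single point and the iteration would stall.

Every later hyperbox also contains $\mathcal S$. If (4) is continued, the iterates may therefore visit infinitely many points and need not have a limit. The radii (5), however, take only the values $4$ and $2$, and the proof of Theorem 1 applies with any $K\ge2$.

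## 6 Conclusions

Finite convergence of the algorithm of [3] has been derived from a single chain of inequalities at the best iterate. The same chain identifies the radius, justifies the stopping test and handles closed convex constraints on the center.

The bound of Proposition 1 is exponential in $m$. Whether the number of steps is bounded by a polynomial in $n$ and $m$ is not settled here.
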